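# A RANK DICHOTOMY FOR THE ATTAINABLE PRECISION IN LOG-BILINEAR ASSOCIATION MODELS

Claude

*Autonomous unpublished manuscript*

The odds ratio parameter $\theta$ of a log-bilinear association model can be estimated from $n$ observations of $X$ drawn at chosen values of $Y$. We ask how much can be gained from this choice. If the matrix $\theta$ has rank one, every regular estimator of a nonzero linear function of $\theta$ has asymptotic relative standard error at least $0.69/\sqrt n$. This holds for all marginal distributions and all designs, including sequential and randomized ones, and an example reaches $1.07/\sqrt n$. If $\theta$ has rank at least two and $K+1$ values of $Y$ are available, the bound becomes $(2+o(1))/(\sqrt n\log K)$ as $K\to\infty$. For every such $\theta$ we construct a population with discrete $X$ in which designs tuned to the population attain this bound, including its constant. There the best rate of regular estimation under deterministic nonsequential designs is $\sqrt n\log n$, whereas randomized designs permit arbitrarily fast rates.

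## 1. Introduction and outline

In a case-control study the investigator fixes the value of an outcome $Y$ and then observes a covariate $X$. Prentice and Pyke [10] showed that the slope of a logistic regression may be estimated from such data by the usual prospective analysis. Osius [9] carried this over to arbitrary outcomes. His principal example is the *log-bilinear association model* for the odds ratio function,

$$\log OR(x,y)=x^T\theta y. \tag{1.1}$$

Here $x\in\mathbb R^{K_X}$ and $y\in\mathbb R^{K_Y}$ are known scores, $\theta$ is an unknown matrix and the marginal distributions are free. For fixed outcome values $y_0,\dots,y_K$ and fixed sampling proportions, he proves that the maximum likelihood estimate is asymptotically normal at rate $\sqrt n$, with the covariance matrix of the prospective analysis. Franke and Osius [8] compute this matrix for use in sample size calculations. Efficiency under case-control sampling is treated in [1], and likelihood inference in more general odds ratio models in [4].

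These results take the design as given. With a continuous outcome, however, there are many designs to choose from, and in linear regression one can make the variance of a slope arbitrarily small by spreading the design points. We therefore ask how far the covariance matrix and the rate in [9] can be improved when the outcome values are chosen freely, their number may grow, and other estimators are admitted.

The answer depends on the rank of $\theta$. In terms of the asymptotic relative standard error of a regular estimator it reads as follows.

| Rank of $\theta$ | Design | Lower bound for all populations | Attained in an example |
|---|---|---|---|
| $1$ | arbitrary | $0.69/\sqrt n$ | $1.07/\sqrt n$ |
| $\ge2$ | $K+1$ available values, $K\to\infty$ | $(2+o(1))/(\sqrt n\log K)$ | the same |
| $\ge2$ | deterministic, nonsequential | $(2+o(1))/(\sqrt n\log n)$ | the same |

The first line covers every $\theta\ne0$ when the outcome score is univariate, whatever the number of covariates. In the second line $K$ may be far larger than $n$, provided the outcome values are drawn at random. Attainment is local in the sense of Chernoff [5]: the designs depend on the population at which they are evaluated.

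The closest earlier bounds that we know concern a finite number of categories. For binary $Y$ the information on the scale of $\theta$ is at most $\max_t t^2e^t/(1+e^t)^2\approx0.44$, a quantity familiar from optimal design for the logistic slope [6]. Reeb and Wolf ([11], Theorem 8) proved that the log-probability of a random variable with $K+1$ values has variance at most $\frac14\log^2K+1$. Applied to $Y$ given $X$, this bounds the information of a fixed design. The symmetric table built from their extremal distribution has an odds ratio parameter of rank $K$. We show that rank two already gives the full leading term, and that in rank one the information stays bounded as $K$ grows.

Chardon, Pathak and Zhivotovskiy [3] found a related dependence on dimension for a different quantity, the worst-case likelihood ratio statistic in binary logistic regression. Like them we use the maximized likelihood of Shtarkov [13] and the classical Chernoff bound for one-parameter exponential families. We pass from divergences to variances by the method of Chapman and Robbins [2].

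Section 2 fixes the notation and Section 3 gives the lower bounds, including one for finite samples. Section 4 shows that the maximum likelihood estimate comes close to them, and Section 5 treats rates faster than $\sqrt n$. Section 6 shows that, for scalar scores and an interval of outcomes, two outcome values are optimal up to an absolute factor in each population. All proofs are in the Appendix.

## 2. Populations, designs and information

We identify $X$ and $Y$ with their scores. Matrices of the size of $\theta$ are also regarded as vectors in $\mathbb R^S$, $S=K_XK_Y$, with inner product $\langle A,C\rangle=\operatorname{tr}(A^TC)$.

Let $\mathcal Y\subset\mathbb R^{K_Y}$ be the outcome space. Under (1.1) the conditional distribution of $X$ given $Y=y$ is

$$P_y(dx)=p_y(x)\,\alpha(dx),\qquad p_y(x)=\exp\{x^T\theta y-\Lambda(y)\}, \tag{2.1}$$

where $\alpha\neq0$ is an unknown $\sigma$-finite measure and the normalizing constant $\Lambda(y)$ is finite on $\mathcal Y$. We call $(\theta,\alpha)$ a *population*. Any marginal distribution of $Y$ completes it to a joint distribution with odds ratio parameter $\theta$.

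A *design* $\xi$ is a probability measure on finitely many points $y_0,\dots,y_K\in\mathcal Y$ at which $P_y$ has finite second moments. Put $P^*(dx,dy)=P_y(dx)\,\xi(dy)$. The *information* of $\xi$ is the quadratic form

$$I_\xi(A)=\inf_{a,b}E^*\big[X^TAY-a(X)-b(Y)\big]^2. \tag{2.2}$$

Suppose that $I_\xi$ is positive definite and third moments are finite. By Theorems 4–6 of [9], sampling with proportions $\xi$ then gives

$$\sqrt n(\hat\theta-\theta)\longrightarrow N(0,I_\xi^{-1})$$

for the maximum likelihood estimate. To identify the matrix, note that (5.9) of [9], divided by $n$, is the form $E^*\operatorname{Var}^*(X^TAY+\gamma(Y)\mid X)$ in $(A,\gamma)$. Minimizing over the nuisance direction $\gamma$ yields (2.2).

The asymptotic standard error of $\langle C,\hat\theta\rangle$ is therefore $s_\xi(C)/\sqrt n$, where

$$s_\xi(C)=\langle C,I_\xi^{-1}C\rangle^{1/2}=\sup_{A\ne0}\frac{\langle C,A\rangle}{I_\xi(A)^{1/2}}. \tag{2.3}$$

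More generally, a *sampling plan* with *menu* $\mathcal M\subset\mathcal Y$ selects $Y_i\in\mathcal M$ and then observes $X_i\sim P_{Y_i}$, for $i=1,\dots,n$. The selection may be randomized and may depend on all earlier observations. The plan is *nonsequential* if the pairs $(X_i,Y_i)$ are drawn independently.

Given a plan for each $n$, we call estimators $\tilde\theta_n$ *regular at $(\theta,\alpha)$ with rate $r_n$ and limit $Z$* if

$$r_n(\tilde\theta_n-\theta_n)\longrightarrow Z\quad\text{in distribution}$$

under every sequence of populations $(\theta_n,\alpha_n)$ whose sample distributions are contiguous to those of $(\theta,\alpha)$.

## 3. Lower bounds

Let $\theta\neq0$. One condition covers both cases of interest.

**Condition (N).** Either $\theta$ has rank one and $N=2$, or the menu has at most $N$ points, where $N\ge2$.

For a design, the menu is its support. Define

$$c=1+\tfrac12\log(N/2),\qquad \sigma_N^2=c^2+4e^{-2}(c+1). \tag{3.1}$$

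Then $\sigma_2^2=1+8e^{-2}<2.09$ and $\sigma_N=\frac12\log N+O(1)$.

**Theorem 1 (Information).** *Under Condition (N), $I_\xi(\theta)\le\sigma_N^2$. If $I_\xi$ is positive definite, then*

$$s_\xi(C)\ge|\langle C,\theta\rangle|/\sigma_N\qquad\text{for all }C.$$

*In particular, $s_\xi(C)\ge0.69\,|\langle C,\theta\rangle|$ if $\theta$ has rank one.*

The theorem may also be applied to the table fitted to a data set, because the observed information for $\theta$ is $n$ times (2.2) for that table. Thus, if $K_X=1$ or $K_Y=1$, the Wald statistic for $\theta=0$ is less than $2.09\,n$ for every data set for which it is defined.

The next result extends the bound to all plans and estimators.

**Theorem 2 (Indistinguishable populations).** *Assume Condition (N) and let $0<\varepsilon<1/(4\sigma_N)$. There is a population $((1-\varepsilon)\theta,\alpha_\varepsilon)$, with $\alpha_\varepsilon$ equivalent to $\alpha$, that has the following property. For every $n$ and every plan with the given menu, its sample distribution $Q^{(n)}$ and the sample distribution $P^{(n)}$ of $(\theta,\alpha)$ satisfy*

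$$\int\Big(\frac{dQ^{(n)}}{dP^{(n)}}\Big)^2dP^{(n)}\le\exp\Big\{n\Big(\frac{\varepsilon\sigma_N}{1-4\varepsilon\sigma_N}\Big)^2\Big\}. \tag{3.2}$$

**Corollary.** *Assume Condition (N).*

(a) *Let a confidence set have coverage at least $0.95$ in all populations. Under $(\theta,\alpha)$, with probability at least $0.63$, it contains both $\theta$ and $(1-\varepsilon)\theta$, where $\varepsilon=[\sigma_N(2\sqrt n+4)]^{-1}$.*

(b) *Let the menu and $N$ depend on $n$. If $\tilde\theta_n$ is regular at $(\theta,\alpha)$ with rate $\sigma_N\sqrt n$ and limit $Z$, then $\operatorname{Var}\langle C,Z\rangle\ge\langle C,\theta\rangle^2$ for all $C$.*

Part (b) uses regularity only along the alternatives of Theorem 2. Unconditional sampling is covered by giving the alternative the same marginal distribution of $Y$. Sampling conditional on $X$ is covered by exchanging the two variables.

**Example (Poisson regression).** Let $Y$ given $X=x$ be Poisson with mean $\exp(\gamma+x^T\theta)$, where $X$ is bounded and has an unknown distribution. In a cohort study the information for $\theta$ is proportional to $e^\gamma$, and so can be arbitrarily large. Under sampling conditional on $Y$, the corollary holds with $N=2$ even if the Poisson law and $\gamma$ are known. Indeed, the alternative in Theorem 2 is again a Poisson regression with intercept $\gamma$. Its covariate distribution is proportional to $\exp\{e^{\gamma+(1-\varepsilon)x^T\theta}\}\,\alpha_\varepsilon(dx)$.

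## 4. Attainable covariance matrices

In this section and the next, $\mathcal Y=\mathbb R^{K_Y}$.

**Theorem 3 (Attainment).** *For every $\theta\ne0$ there is a discrete probability measure $\alpha$, with all exponential moments finite, for which the following holds.*

(a) *If $\theta$ has rank one, there are a constant $c_0<1.07$ and, for each $\delta>0$, a design $\xi$ with positive definite information such that*

$$s_\xi(C)\le c_0|\langle C,\theta\rangle|+\delta\|C\|\qquad\text{for all }C.$$

(b) *If $\theta$ has rank at least two, then for all large $K$ there is a design $\xi_K$ with at most $K+1$ points and positive definite information such that*

$$\lim_{K\to\infty}\tfrac12(\log K)\,s_{\xi_K}(C)=|\langle C,\theta\rangle|\qquad\text{for all }C.$$

Part (b) matches Theorem 1 for all linear functions at once. The limiting covariance matrix has rank one, so the error lies almost entirely in the scale of $\theta$.

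The construction for (b) uses six groups of $m$ covariate values $x_{gk}$ and six groups of $m$ outcome values $y_{gk}$, with $g$ taken modulo $6$. It approximates the conditional distributions

$$\pi(x_{gk}\mid y_{gk})=\frac12,\qquad \pi(x_{g+1,j}\mid y_{gk})=\frac1{2m}\quad(j=1,\dots,m). \tag{4.1}$$

The log-probability of an observation then takes two equally likely values, a distance $\log m$ apart. Since the groups form a cycle, this remains true conditionally on $X$. No function $a(X)+b(Y)$ can therefore reduce its variance $\frac14\log^2m$. The main step is to realize (4.1), in the limit, with two-dimensional scores (Lemma A.4).

## 5. Rates of convergence

We now let the number of outcome values depend on the sample size.

**Theorem 4 (Rates).** *Let $\theta$ have rank at least two. The measure $\alpha$ in Theorem 3 can be chosen so that, for every sequence $K_n\to\infty$, there are nonsequential plans with menus of at most $K_n+1$ points and estimators that are regular at $(\theta,\alpha)$ with*

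$$r_n=\tfrac12\sqrt n\,\log K_n,\qquad Z=W\theta,\qquad W\sim N(0,1).$$

*If $K_n\le n$, the outcome values can be chosen deterministically.*

By part (b) of the corollary, neither the rate nor the limiting variance can be improved. A deterministic nonsequential plan uses at most $n$ outcome values, so its best possible rate is $\sqrt n\log n$. Randomization removes this restriction. For instance, $K_n=\lfloor e^n\rfloor$ gives the rate $\frac12n^{3/2}$. This is akin to the observation of Robins and Ritov [12] that a known randomization can make an otherwise intractable nuisance parameter harmless. In rank one, by contrast, no plan improves on the rate $\sqrt n$.

The estimator is explicit. Score an observation taken at $y_{gk}$ by $U=1$ if $X=x_{gk}$, by $U=-1$ if $X$ lies in group $g+1$, and by $U=0$ otherwise. With $\bar U$ the average score, set

$$\tilde\theta_n=\Big(1+\frac{2\bar U}{\log m}\Big)\theta. \tag{5.1}$$

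This is a one-step estimator started at the value for which the plan was built. The theorem asserts that it tracks $\theta_n$ under all contiguous changes of both $\theta$ and $\alpha$.

## 6. Designs with two outcome values

A particular population may allow much less information than Theorem 1 does. In the scalar case the classical two-group design is nevertheless within a constant factor of the best design for that population.

**Theorem 5 (Two values).** *There is an absolute constant $\Gamma$ with the following property. Let $K_X=K_Y=1$ and let $\mathcal Y$ be an interval. For every population and every design $\xi$,*

$$I_\xi(1)\le\Gamma\sup_{\xi'}I_{\xi'}(1),$$

*where $\xi'$ runs over the designs with equal weights on two points in the convex hull of the support of $\xi$.*

In rank two or more, no fixed number of outcome values has this property. In the population of Theorem 3(b), $I_{\xi_K}(\theta)\to\infty$, whereas Theorem 1 bounds $I_\xi(\theta)$ for each fixed number of points.

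## 7. Discussion

For a univariate outcome score, the rate $\sqrt n$ in [9] cannot be improved at any $\theta\neq0$, and no choice of population or design brings the relative standard error below a fixed multiple of $n^{-1/2}$. From rank two on, the restriction to a fixed finite set of outcome values can cost an unbounded factor.

We have not determined the best constant in rank one, which lies between $0.69$ and $1.07$. The constant in Theorem 5 is large and has not been optimized.

The populations in Theorems 3(b) and 4 are extremal examples, and some irregularity is unavoidable. The logarithm of a log-concave density on $\mathbb R^d$ has variance at most $d$ under that density; see [7]. If $\alpha$ has a log-concave density, so has every $P_y$, and (2.2) gives $I_\xi(\theta)\le K_X$ for every design.

## APPENDIX: PROOFS

### A.1. Proof of the results in Section 3

In the rank-one case of Condition (N), enlarge the menu to $\mathcal M=\mathcal Y$. For $y\in\mathcal M$ put

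$$a(x)=\sup_{y'\in\mathcal M}\log p_{y'}(x),\qquad D_y(x)=a(x)-\log p_y(x)\ge0.$$

The function $a$ is lower semicontinuous and hence measurable. With $c$ from (3.1), let

$$g_\varepsilon(t)=\varepsilon^{-2}(e^{\varepsilon t}-e^{\varepsilon c})^2,\qquad g_0(t)=(t-c)^2.$$

**Lemma A.1.** *For $y\in\mathcal M$, $t\ge0$ and $0\le\varepsilon<1/(4\sigma_N)$,*

$$P_y(D_y>t)\le Ne^{-t},\qquad E_y\,g_\varepsilon(D_y)\le\frac{\sigma_N^2}{(1-4\varepsilon\sigma_N)^2}.$$

*Proof.* The event $\{D_y>t\}$ is the union over $y'\in\mathcal M$ of the events $\{p_{y'}>e^tp_y\}$. Each has probability at most $e^{-t}$ by Markov's inequality, which settles the case of a finite menu.

If $\theta=uv^T$, each nonempty one of these events has the form $\{u^TX>b\}$ or $\{u^TX<b\}$. The union of the events of either form is the union of an increasing sequence of them, and so has probability at most $e^{-t}$. This gives the tail bound with $N=2$.

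Next, $g_\varepsilon(t)\le g_\varepsilon(2c)\le c^2e^{4\varepsilon c}$ on $[0,2c]$, and $0\le g_\varepsilon'(t)\le2(t-c)e^{2\varepsilon t}$ for $t\ge c$. Hence

$$
\begin{aligned}
E_y\,g_\varepsilon(D_y)&\le c^2e^{4\varepsilon c}+N\int_{2c}^\infty2(t-c)e^{-(1-2\varepsilon)t}\,dt\\
&\le\frac{e^{4\varepsilon c}}{(1-2\varepsilon)^2}\big[c^2+Ne^{-2c}(2c+2)\big].
\end{aligned}
$$

The bracket equals $\sigma_N^2$. Finally, $e^{-2\varepsilon c}(1-2\varepsilon)\ge1-4\varepsilon\sigma_N$, since $1\le c\le\sigma_N$. $\square$

*Proof of Theorem 1.* In (2.2) take $A=\theta$, the above $a$, and $b(y)=\Lambda(y)-c$. This gives $I_\xi(\theta)\le E^*(D_Y-c)^2\le\sigma_N^2$. Now take $A=\pm\theta$ in (2.3). $\square$

*Proof of Theorem 2.* By Lemma A.1, $a$ is finite almost everywhere. Let $\alpha_\varepsilon=e^{\varepsilon a}\alpha$. For $y\in\mathcal M$, the conditional distribution $Q_y$ belonging to $((1-\varepsilon)\theta,\alpha_\varepsilon)$ exists and satisfies

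$$\frac{dQ_y}{dP_y}=\frac{e^{\varepsilon D_y}}{E_ye^{\varepsilon D_y}}.$$

If the menu is finite, $Q_y$ also exists for all other $y\in\mathcal Y$, by Hölder's inequality and $\int e^a\,d\alpha\le N$.

Since $E_ye^{\varepsilon D_y}\ge1$, we have for $y\in\mathcal M$

$$E_y(dQ_y/dP_y)^2\le1+\operatorname{Var}_y(e^{\varepsilon D_y})\le1+\varepsilon^2E_y\,g_\varepsilon(D_y).$$

The selection probabilities cancel from the likelihood ratio of the sample, which is $\prod_i(dQ_{Y_i}/dP_{Y_i})(X_i)$. Successive conditioning and Lemma A.1 give (3.2). $\square$

*Proof of the Corollary.* In (a), the right side of (3.2) is $e^{1/4}$. The total variation distance is thus at most $\frac12(e^{1/4}-1)^{1/2}<0.27$. Under $P^{(n)}$ the set misses $\theta$ with probability at most $0.05$, and misses $(1-\varepsilon)\theta$ with probability at most $0.32$.

For (b), fix $h>0$ and take $\varepsilon=h/(\sigma_N\sqrt n)$. The bound (3.2) tends to $e^{h^2}$, so the alternatives are contiguous. Therefore $\sigma_N\sqrt n(\tilde\theta_n-\theta)$ converges to $Z$ under $P^{(n)}$ and to $Z-h\theta$ under $Q^{(n)}$. For bounded continuous $f$, the Cauchy–Schwarz inequality gives in the limit

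$$[Ef(Z-h\theta)-Ef(Z)]^2\le(e^{h^2}-1)\operatorname{Var}f(Z).$$

Take for $f$ the function $\langle C,\cdot\rangle$ truncated at $\pm M$. Truncation does not increase the variance, and the difference on the left is bounded by $h|\langle C,\theta\rangle|$. Letting $M\to\infty$ yields

$$h^2\langle C,\theta\rangle^2\le(e^{h^2}-1)\operatorname{Var}\langle C,Z\rangle.$$

Now let $h\to0$. $\square$

### A.2. Finite tables

Fix $\theta\ne0$ and vectors $u,v$ with $u^T\theta v=1$. A *table* consists of finitely many covariate values (rows) with positive weights, and finitely many outcome values (columns). Its conditional probabilities $p(x\mid y)$ are given by (2.1). Any countable family of tables can be placed in one population.

**Lemma A.2 (Embedding).** *Let tables with conditional probabilities $p_i$ and tolerances $\eta_i>0$ be given, $i=1,2,\dots$. There is a discrete probability measure $\alpha$, with all exponential moments finite, such that after a translation of the rows and columns of each table,*

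$$e^{-\eta_i}p_i(x\mid y)\le P_y(\{x\})\le p_i(x\mid y)$$

*in every cell of table $i$. Different tables share no row or column.*

*Proof.* Translate the rows of table $i$ by $t_iu$ and its columns by $t_iv$. If row $x$ had weight $\alpha_i(x)$, give $x+t_iu$ the weight

$$\alpha_i(x)\exp\{-t_i^2/2-t_i\,x^T\theta v\}.$$

Consider a column $y+t_jv$ of table $j$. Up to a factor depending only on this column, the conditional probability of $x+t_iu$ is

$$\alpha_i(x)\exp\{x^T\theta y+(t_i-t_j)(u^T\theta y-x^T\theta v)-(t_i-t_j)^2/2\}.$$

For $i=j$ this is the original expression, and it tends to zero as $|t_i-t_j|\to\infty$.

Choose $t_1,t_2,\dots$ successively so large that the tables are disjoint and that, at each column of each table $j$, every other table $i$ contributes at most $2^{-i}\eta_j$ times as much as table $j$. We may also require that table $i$ contributes at most $2^{-i}$ to $\int e^{i\|x\|}d\alpha$. Each step involves only finitely many conditions. Summing the contributions and normalizing $\alpha$ proves the lemma. $\square$

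A *contrast* on a table is an array $z(x,y)$ with zero row and column sums. Put $C_z=\sum z(x,y)\,xy^T$. This matrix is unchanged by translations, and

$$\langle C_z,\theta\rangle=\sum z(x,y)\log p(x\mid y). \tag{A.1}$$

If the table is embedded and $\xi$ charges all its columns, let $R(z)=\sum z(x,y)^2/P^*(\{(x,y)\})$. A contrast annihilates every function $a(x)+b(y)$, so the Cauchy–Schwarz inequality gives

$$\langle C_z,A\rangle^2\le R(z)\,I_\xi(A)\qquad\text{for all }A. \tag{A.2}$$

The orthogonal complement of $\theta$ has a basis of rank-one matrices $B_i=u_iv_i^T$, $i=1,\dots,S-1$. To see this, take a singular value decomposition $\theta=\sum_{i\le r}d_ie_if_i^T$. Use the matrices $e_if_j^T$ with $i\ne j$ or $i>r$, together with $(e_1/d_1+e_i/d_i)(f_1-f_i)^T$ for $2\le i\le r$.

For $T>0$, the $i$th *auxiliary table* has rows $0,Tu_i$ of equal weight and columns $0,v_i$. All its conditional probabilities are $1/2$, and its cross-product contrast has $C_z=TB_i$. These tables serve to determine the direction of $\theta$.

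**Lemma A.3.** *Let $z$ be a contrast on a table with $\langle C_z,\theta\rangle\ne0$, and let $\delta>0$. The following holds for all large $T$. If the table and the $S-1$ auxiliary tables are embedded with tolerances at most $1/2$, and $\xi$ is uniform on all their columns, then $I_\xi$ is positive definite and*

$$s_\xi(C)\le\frac{R(z)^{1/2}}{|\langle C_z,\theta\rangle|}\,|\langle C,\theta\rangle|+\delta\|C\|\qquad\text{for all }C.$$

*Proof.* Let $k$ be the total number of columns. Each auxiliary cell has $P^*$-probability at least $1/(4k)$, so each auxiliary contrast has $R\le16k$. Every $C$ can be written as

$$C=\frac{\langle C,\theta\rangle}{\langle C_z,\theta\rangle}\,C_z+\sum_ib_iB_i,\qquad\sum_i|b_i|\le M\|C\|,$$

with $M$ independent of $T$ and of the embedding. The matrices of the $S$ contrasts thus span $\mathbb R^S$, and $I_\xi$ is positive definite by (A.2). By (2.3) and (A.2), the norm $s_\xi$ satisfies $s_\xi(C_z)\le R(z)^{1/2}$ and $s_\xi(B_i)\le4\sqrt k/T$. It suffices to take $T\ge4M\sqrt k/\delta$. $\square$

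**Lemma A.4 (Cyclic table).** *Let $\theta$ have rank at least two and let $m\ge2$. There are tables with $6m$ rows and $6m$ columns whose conditional probabilities are arbitrarily close to (4.1).*

*Proof.* Choose matrices $\Phi,\Psi$ with two columns each such that $\Phi^T\theta\Psi$ is the identity. To an affine function $f(w)=\zeta^Tw+b$ on $\mathbb R^2$ assign the row $\Phi\zeta$ with weight $e^b$, and to a point $w$ assign the column $\Psi w$. The conditional probability of this row at this column is proportional to $e^{f(w)}$. It is therefore enough to construct suitable affine functions and points in a plane.

We use the plane $\{(r,s,t):r+s+t=0\}$ and the six functions

$$(\ell_0,\dots,\ell_5)=(-r,\ 3s-5,\ -t,\ 3r-5,\ -s,\ 3t-5).$$

Their values at six points $w_g$ are as follows.

| $g$ | $w_g$ | $\ell_0$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ | $\ell_5$ |
|---|---|---|---|---|---|---|---|
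| 0 | $(-10,5,5)$ | 10 | 10 | −5 | −35 | −5 | 10 |
| 1 | $(-1,2,-1)$ | 1 | 1 | 1 | −8 | −2 | −8 |
| 2 | $(5,5,-10)$ | −5 | 10 | 10 | 10 | −5 | −35 |
| 3 | $(2,-1,-1)$ | −2 | −8 | 1 | 1 | 1 | −8 |
| 4 | $(5,-10,5)$ | −5 | −35 | −5 | 10 | 10 | 10 |
| 5 | $(-1,-1,2)$ | 1 | −8 | −2 | −8 | 1 | 1 |

At $w_g$ the largest functions are exactly $\ell_{g-1},\ell_g,\ell_{g+1}$. On the open segment from $w_g$ to $w_{g+1}$ they are therefore exactly $\ell_g$ and $\ell_{g+1}$. The points $w_{g-1},w_g,w_{g+1}$ are not collinear, because $\ell_{g+1}-\ell_g$ vanishes at the last two but not at the first.

Let $L>m$. For $j=1,\dots,m$ define the affine function $\varphi_{gj}$ by

$$\varphi_{gj}(w_{g-1})=0,\qquad\varphi_{gj}(w_g)=-Lj^2,\qquad\varphi_{gj}(w_{g+1})=-Lj^2+2L^3j.$$

At the points $w_{gk}=w_g+kL^{-2}(w_{g+1}-w_g)$, $k=1,\dots,m$, we get

$$\varphi_{gj}(w_{gk})=Lk^2-L(j-k)^2,\qquad\varphi_{g+1,j}(w_{gk})=-kj^2/L.$$

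Let $d_g$ be a vector in the plane along which $\ell_{g+1}-\ell_g$ increases by one. For $M>0$ take the functions and points

$$f_{gj}=M\ell_g+\varphi_{gj},\qquad w'_{gk}=w_{gk}+M^{-1}(Lk^2-\log m)\,d_g.$$

As $M\to\infty$ with $L$ fixed,

$$f_{g'j}(w'_{gk})-f_{gk}(w'_{gk})\longrightarrow
\begin{cases}-L(j-k)^2,&g'=g,\\ -\log m-kj^2/L,&g'=g+1,\\ -\infty,&\text{otherwise.}\end{cases}$$

Now let $L\to\infty$. At column $(g,k)$, the relative weights tend to $1$ for row $(g,k)$, to $1/m$ for each row of group $g+1$, and to $0$ for all other rows. This is (4.1). No two rows or columns of that array are proportional, so the constructed rows and columns are eventually distinct. $\square$

### A.3. Proof of Theorem 3 (attainment)

*Part (b).* On the cyclic table let

$$z(x_{gk},y_{gk})=\frac1{6m},\qquad z(x_{g+1,j},y_{gk})=-\frac1{6m^2},$$

and let $z=0$ elsewhere. This is a contrast with $\sum|z|=2$ and $\sum z\log\pi=\log m$.

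For each pair $m,n\ge2$ we form a *block* of $S$ tables. The first is a cyclic table with $|\log(p/\pi)|\le1/(2n)$ wherever $\pi>0$. By (A.1), it satisfies $|\langle C_z,\theta\rangle-\log m|\le1/n$. The others are the auxiliary tables, with $T$ so large that Lemma A.3 holds for $\delta=1/m$ and that

$$T\ge nm(1+d), \tag{A.3}$$

where $d$ is the product of the diameters of the row set and the column set of the cyclic table.

Embed all blocks in one population, using tolerance $1/(2n)$ for the tables of block $(m,n)$. In the cyclic table of that block,

$$\big|\log P_y(\{x\})-\log\pi(x\mid y)\big|\le1/n\qquad\text{whenever }\pi(x\mid y)>0. \tag{A.4}$$

Given $K$, put $m=\lfloor(K+3-2S)/6\rfloor$. Let $\xi_K$ be uniform on the $6m+2(S-1)\le K+1$ columns of block $(m,m)$. By (A.4),

$$R(z)\le4e^{1/m}\,\frac{6m+2(S-1)}{6m}\longrightarrow4.$$

Lemma A.3 gives

$$s_{\xi_K}(C)\le(2+o(1))\frac{|\langle C,\theta\rangle|}{\log m}+\frac{\|C\|}m.$$

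Since $\log m\sim\log K$, the result follows from this and the lower bound in Theorem 1.

*Part (a).* Let $\lambda=\log121$ and $m\ge5$. For $j,k=1,\dots,m$ take rows $x_j=-\lambda L^ju$ with weights $12^j$, and columns $y_k=L^{-k}v$. Then $p(x_j\mid y_k)$ is proportional to $12^{j-k}\exp(-\lambda L^{j-k})$.

As $L\to\infty$, this expression tends to $0$ for $j>k$, to $1/121$ for $j=k$, and to $12^{j-k}$ for $j<k$. The limits in any column sum to less than $12/121$. For large $L$, the conditional probabilities on the diagonal $k-j=i$ therefore exceed

$$\pi_0=\frac1{12},\qquad\pi_i=\frac{121}{12^{i+1}}\quad(i=1,\dots,4).$$

Let $E_{jk}$ be the contrast with $+1$ in cells $(j,k),(j-1,k+1)$ and $-1$ in cells $(j-1,k),(j,k+1)$. Put

$$z=\sum_{j=2}^{m-3}\Big(E_{jj}+\tfrac16E_{j,j+1}+\tfrac1{48}E_{j,j+2}\Big).$$

Since $\langle C_{E_{jk}},\theta\rangle=-\lambda L^{j-k}(1-1/L)^2$, we can also choose $L$ so large that $|\langle C_z,\theta\rangle+\lambda(m-4)|\le1$.

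The contrast $z$ is bounded uniformly in $m$ and is supported on the diagonals $i=0,\dots,4$. Apart from a bounded number of cells at the ends, its values on them are

$$(z_0,\dots,z_4)=\big(1,\,-\tfrac{11}6,\,\tfrac{11}{16},\,\tfrac18,\,\tfrac1{48}\big).$$

These satisfy

$$\kappa:=\sum_{i=0}^4\frac{z_i^2}{\pi_i}=12+4+\frac{27}4+\frac{324}{121}+\frac{108}{121}<26.321.$$

For each $m$ add auxiliary tables as in Lemma A.3 with $\delta=1/m$, and embed all these tables in one population, using tolerance $1/m$ for those with index $m$. The corresponding uniform design has $R(z)\le(\kappa+o(1))m^2$. As $\lambda^2>22.999$,

$$\limsup_{m\to\infty}\frac{R(z)}{\langle C_z,\theta\rangle^2}\le\frac\kappa{\lambda^2}<1.1445<1.07^2.$$

Lemma A.3 completes the proof. $\square$

### A.4. Proof of Theorem 4 (rates)

We use block $(m,n)$ of the population constructed for Theorem 3(b), with $m=\lfloor(K_n+3-2S)/6\rfloor$ and $n$ large. Take $\lfloor\sqrt n\rfloor$ observations at each auxiliary column. For each remaining observation choose a column of the cyclic table independently and uniformly.

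For the deterministic plan, replace $m$ by $\min(m,\lfloor n/\log n\rfloor)$ and use the $6m$ columns equally often. Fewer than $6m$ observations are left over, and we ignore them.

In both cases $\log m\sim\log K_n$, and the cyclic table receives $n'\sim n$ observations. Let $\bar U$ in (5.1) be their average score.

Let $(\theta_n,\alpha_n)$ be a contiguous sequence with conditional distributions $Q_y$, and write

$$\theta_n=\tau\theta+\Delta,\qquad\langle\Delta,\theta\rangle=0.$$

The constants in the order symbols below may depend on this sequence, but not on $n$.

*Step 1: Hellinger distances.* Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $h_i$ be the distance between the two laws of the $i$th observation. The affinity of the two sample distributions is $\prod_i(1-h_i^2/2)$. Contiguity keeps it away from zero, so

$$\sum_ih_i^2=O(1). \tag{A.5}$$

Let $Q$ and $\pi^*$ be the joint laws obtained from $Q_y$ and from (4.1) when $Y$ is uniform on the $6m$ columns. By (A.4), $h^2(P_y,\pi(\cdot\mid y))\le2/n$. Together with (A.5), this gives for either plan

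$$h^2(Q,\pi^*)=O(1/n). \tag{A.6}$$

*Step 2: the direction of $\theta_n$.* At each auxiliary column, (A.5) gives $h^2(Q_y,P_y)=O(n^{-1/2})$. The four conditional probabilities in each auxiliary table thus tend to $1/2$. Their log cross-product ratio is $T\langle B_i,\Delta\rangle$, which must tend to zero. The $B_i$ form a fixed basis of the complement of $\theta$, so

$$T\|\Delta\|\longrightarrow0. \tag{A.7}$$

On the cyclic table, $x^T\Delta y$ differs from a sum of a row effect and a column effect by at most $d\|\Delta\|$. By (A.3) and (A.7), this is at most $1/n$ for large $n$. Using (2.1) and (A.4), we obtain functions $F\ge0$ and $G>0$ such that, wherever $\pi>0$,

$$Q_y(\{x\})=F(x)\,G(y)\,\pi(x\mid y)^\tau e^{\pm\eta},\qquad\eta=\frac{1+|\tau|}n. \tag{A.8}$$

Here $e^{\pm\eta}$ denotes a factor between $e^{-\eta}$ and $e^\eta$.

*Step 3: the scale of $\theta_n$.* Put $F_g=\sum_jF(x_{gj})$, which is positive for large $n$ by (A.6). Fix $g$ and define

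$$
\begin{aligned}
\mu_k&=Q_{y_{gk}}(\{x_{gk}\}),\\
\nu_k&=Q_{y_{gk}}(X\text{ in group }g+1),\\
\rho_k&=Q(X=x_{gk}\mid X\text{ in group }g,\ Y\text{ in group }g-1).
\end{aligned}
$$

By (A.8), $\rho_k=e^{\pm2\eta}F(x_{gk})/F_g$, and hence

$$\mu_k=\lambda_g\,\nu_k\,m\rho_k\,e^{\pm4\eta},\qquad\lambda_g=m^{\tau-1}F_g/F_{g+1}. \tag{A.9}$$

Write

$$\sqrt{2\mu_k}=1+a_k,\qquad\sqrt{2\nu_k}=1+b_k,\qquad\sqrt{m\rho_k}=1+c_k,$$

and let a bar denote the average over $k$. By (A.6), each of $\overline{a^2},\overline{b^2},\overline{c^2}$ is $O(1/n)$. Here we use that merging cells does not increase Hellinger distance, and that the event on which $\rho_k$ conditions has $\pi^*$-probability $1/12$. Since $\sum_k\rho_k=1$, we also have $\bar c=-\overline{c^2}/2=O(1/n)$.

Multiply (A.9) by two, take square roots and average over $k$. The result is

$$1+\bar a=\lambda_g^{1/2}e^{\pm2\eta}\big(1+\bar b+O(1/n)\big).$$

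Consequently

$$\log\lambda_g=2(\bar a-\bar b)+O(\eta)=2(\bar\mu-\bar\nu)+O(\eta).$$

Now average over the six groups. The terms $\log(F_g/F_{g+1})$ cancel around the cycle, leaving $(\tau-1)\log m=2E_QU+O(\eta)$. As $|U|\le1$ and $m\ge2$, this shows that $\tau$ is bounded. Hence $\eta=O(1/n)$ and

$$(\tau-1)\log m=2E_QU+O(1/n). \tag{A.10}$$

*Step 4: the limit law.* The $n'$ scores are independent and bounded, and $\bar U$ has expectation $E_QU$. By (A.6), their average variance tends to one. Lindeberg's theorem gives $\sqrt n(\bar U-E_QU)\to N(0,1)$. From (5.1) and (A.10),

$$\tfrac12\sqrt n\,(\log m)(\tilde\theta_n-\theta_n)=\sqrt n(\bar U-E_QU)\,\theta+O(n^{-1/2})-\tfrac12\sqrt n\,(\log m)\Delta.$$

The last term tends to zero by (A.3) and (A.7). $\square$

### A.5. Proof of Theorem 5 (two values)

If $\theta=0$, then $I_\xi(1)=\operatorname{Var}(X)\operatorname{Var}_\xi(Y)$, and equal weights on the two extreme points are best. Otherwise rescale $X$ so that $\theta=1$. Let $J$ be the convex hull of the support of $\xi$, and let $\omega$ be the supremum in the theorem.

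To avoid difficulties with atoms, use the quantile function of one $P_y$ to write $X$ as a nondecreasing function of $u\in(0,1)$. We then regard $P_y$ as a law on $(0,1)$ with a positive Lebesgue density $p_y$ and distribution function $F_y$. For $y<y'$ the ratio $p_{y'}/p_y$ is nondecreasing. Evaluating (2.2) for two points $y<y'$ in $J$ gives

$$(y'-y)^2\inf_b\int(X-b)^2w\,du\le\omega,\qquad w=\frac{p_yp_{y'}}{2(p_y+p_{y'})},\qquad\int w\,du\le\frac14. \tag{A.11}$$

*A partition of $J$.* The distance $d(y,y')=\sup|F_y-F_{y'}|$ is continuous on $J\times J$ and does not decrease when $[y,y']$ is enlarged. If the endpoints of $J$ have distance at most $1/4$, use $J$ as a single cell. Otherwise take steps of distance $1/8$ and merge the remainder with the last step. This gives finitely many cells $[t_i,t_{i+1}]$ with $1/8\le d(t_i,t_{i+1})\le1/4$.

Let $m_i$ be the median of $P_{t_i}$, choose $u_i\in[m_i,m_{i+1}]$, and put $x_i=X(u_i)$. For every $y$ in cell $i$ we have $1/4\le F_y(u_i)\le3/4$.

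*A bound within a cell.* Let $y<y'$ lie in cell $i$. The monotone likelihood ratio gives $p_{y'}\ge p_y/3$ to the right of $u_i$ and $p_y\ge p_{y'}/3$ to the left. Hence $w\ge p_y/8$ on the right and $w\ge p_{y'}/8$ on the left. Each side thus carries at least one eighth of the total mass of $w$.

The function $f=(X-x_i)_+$ is 1-Lipschitz in $X$ and vanishes on the left. By the Cauchy–Schwarz inequality,

$$\inf_b\int(X-b)^2w\ge\inf_b\int(f-b)^2w\ge\frac18\int f^2w\ge\frac1{64}E_yf^2.$$

Write $\|\cdot\|_y$ for the norm of $L^2(P_y)$. From (A.11), and from the same argument with the two sides exchanged,

$$(y'-y)\|(X-x_i)_+\|_y\le8\sqrt\omega,\qquad(y'-y)\|(x_i-X)_+\|_{y'}\le8\sqrt\omega. \tag{A.12}$$

*Decay across cells.* Suppose there is more than one cell. The difference $F_{t_{l-1}}-F_{t_l}$ is a nonnegative concave function of $F_{t_{l-1}}\in[0,1]$. Its value at $1/2$ is therefore at least half its maximum, so

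$$P_{t_l}(m_{l-1}<u\le m_l)\ge1/16,\qquad P_{t_l}(u>m_l)=1/2.$$

For $y\le t_l$, the monotone likelihood ratio now implies

$$P_y(u>m_l)\le\tfrac89P_y(u>m_{l-1}),\qquad\frac{p_y}{p_{t_l}}\le16\,P_y(u>m_{l-1})\quad\text{on }(m_l,1).$$

Let $y$ lie in cell $j$, and put $\Delta_i=t_{i+1}-t_i$. For $i>j$, these inequalities and (A.12) give

$$\Delta_i\|(X-x_i)_+\|_y\le32\sqrt\omega\,(8/9)^{(|i-j|-1)/2}. \tag{A.13}$$

By symmetry, the same bound holds for $\Delta_i\|(x_i-X)_+\|_y$ when $i<j$.

*Conclusion.* Define $a(x)=t_0x+\sum_i\Delta_i(x-x_i)_+$, where $t_0=\min J$. For $y$ in cell $j$, the function $a(x)-yx$ differs by a constant from

$$\sum_{i>j}\Delta_i(x-x_i)_++\sum_{i<j}\Delta_i(x_i-x)_++(t_{j+1}-y)(x-x_j)_++(y-t_j)(x_j-x)_+.$$

Bound the two sums by (A.13) and the last two terms by (A.12). Summing the geometric series gives $\operatorname{Var}_y(yX-a(X))\le\Gamma\omega$ for all $y\in J$, with an absolute constant $\Gamma$. By (2.2), $I_\xi(1)\le\Gamma\omega$. $\square$
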